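\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\Gamma}{\varGamma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ubar}{\bar{u}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\etal}{\textit{et al}.}

\begin{document}

\title{Stable real-time systems under global fixed priorities: a square-root utilization bound for desynchronized tasks, and undecidability on ten cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
On one core, a mean utilization below one guarantees that the backlog of a probabilistic real-time system has a steady state. We ask what replaces this condition on $m$ identical cores under global preemptive fixed priorities. Tasks are independent and sequential, with integer parameters and individual mean utilizations below one. We call a system \textit{desynchronized} if the greatest common divisors of the possible inter-arrival times of its tasks are pairwise coprime. For such systems, the mean utilizations determine, within a factor $e$, the steady-state probability that higher priority tasks hold all the cores. It follows that ordering priorities by decreasing mean utilization gives stability whenever the total mean utilization is below $m+1-\sqrt m$, and that a loss of order $\sqrt m$ is unavoidable. Without desynchronization, no such bound exceeds $(m+1)/2$. If the jobs of a desynchronized system have a fixed fraction of slack, a margin of order $\sqrt m$ also guarantees any fixed steady-state deadline failure rate, under every priority order. We then prove that general systems admit no exact test. For each $m\geq 10$, stability under a given priority order is undecidable, even for periodic tasks with offsets, a common period and only two random execution times.
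\end{abstract}}

\maketitle

\IEEEraisesectionheading{\section{Introduction}}

\IEEEPARstart{P}{robabilistic} analyses aim at sizing a real-time platform for the load it usually carries, while quantifying the risk caused by rare peaks. Before any response time is computed, one needs to know whether the backlog settles or grows without limit. On one core the mean utilization answers this question, with a threshold equal to one. Zagalo, Abdedda\"im, Bar-Hen and Cucu-Grosjean \cite{zagalo} base their analysis of fixed-priority systems on this notion of \textit{stability}. They propose to carry it over to global multi-core scheduling by means of the Loynes theorem.

The difficulty is that a task uses one core at a time. It may be starved while all $m$ cores are taken, and be unable to catch up later although many cores are idle. With worst-case releases this wastes almost half of the platform: the utilization bound for bounded tardiness under global fixed priorities is $(m+1)/2$ \cite{chen2017}. In the probabilistic setting, the stability of a task depends on the \textit{saturation probability} of the tasks above it, that is, on the fraction of time during which they hold all the cores. This probability depends on the joint behavior of their backlogs.

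We show that the saturation probability is easy to estimate when releases are not locked to each other, and that in general no algorithm can compare it exactly with a threshold. For the independent, discrete-time tasks of Section~\ref{sec:model}, we prove:

\begin{itemize}
\item for desynchronized systems, an estimate of the saturation probability within a factor $e$, which uses only mean utilizations (Theorem~\ref{thm:sat});
\item for desynchronized systems with priorities ordered by decreasing mean utilization, the stability condition $\Ubar<m+1-\sqrt m$ on the total mean utilization $\Ubar$, where the order $\sqrt m$ is optimal (Theorem~\ref{thm:util});
\item for desynchronized systems whose jobs have a fraction $\delta$ of slack, a steady-state failure rate of at most $\alpha$ under every priority order when $\Ubar\leq m-\sqrt{2m\ln(2/(\alpha\delta))}$ (Theorem~\ref{thm:fail});
\item for periodic systems with offsets on $m\geq10$ cores, the undecidability of stability under a given priority order (Theorem~\ref{thm:undec}), and the absence of a computable bound on the time needed to approach the steady state (Corollary~\ref{cor:bound}).
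\end{itemize}

For $m=1$ the second result is the familiar condition $\Ubar<1$. For $m=64$ it admits any mean load below $57$, against $32.5$ for the worst-case bound.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:sat} treats saturation and stability, Section~\ref{sec:tda} deadline failures, and Section~\ref{sec:undec} undecidability. Section~\ref{sec:num} gives numerical values and Section~\ref{sec:future} lists open questions. Table~\ref{tab:notations} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols}
\label{tab:notations}
\begin{tabular}{cl}
$\Gamma$, $n$, $m$ & task set, number of tasks, number of cores\\
$C_k$, $T_k$, $O_k$ & execution time, inter-arrival time, offset of $\tau_k$\\
$u_k$, $\Ubar_k$, $\Ubar$ & mean utilization of $\tau_k$, of level $k$, of $\Gamma$\\
$A_k(t)$ & work released by $\tau_k$ in slot $t$\\
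$\beta_k$, $\tilde\beta_k$ & backlog of $\tau_k$ and its steady-state version\\
$M_k$, $\tilde M_k$ & number of cores used by $\tau_1,\dots,\tau_k$\\
$p_k$ & saturation probability seen by $\tau_k$\\
$X_k$ & cores used by $\tau_1,\dots,\tau_{k-1}$ if each had its own
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

The steady-state analysis of periodic tasks with random execution times on one core is due to D\'iaz \etal\ \cite{diaz} and Kim \etal\ \cite{kim}. Zagalo \etal\ \cite{zagalo} allow random inter-arrival times and propose heavy-traffic approximations. We use none of these approximations. We also use no critical instant argument, since the synchronous release is not always the probabilistic worst case \cite{chen2022}.

On several cores, global earliest deadline first (EDF) keeps tardiness bounded with no loss of utilization \cite{devi}. Mills and Anderson \cite{mills} extend this to expected tardiness and mean utilization. Fixed priorities behave differently. The closest result is that of Chen, Huang, Dong and Liu \cite{chen2017}. They prove the bound $(m+1)/2$ for sporadic tasks ordered by decreasing utilization, and show that it is asymptotically the best possible. We keep their priority order and show that, for desynchronized probabilistic tasks, the lost fraction of the platform tends to zero.

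In queueing theory, our starting point is the backward construction of Loynes \cite{loynes,baccelli}. Recursive criteria like Proposition~\ref{prop:loynes} are standard for coupled queues \cite{borst}, and they leave the saturation probability unknown. Square-root margins go back to the study of delays in first-come first-served many-server queues \cite{halfin}, where stability itself needs no margin. In that setting, a comparison with infinitely many servers is the usual way to bound the probability of delay from below. The upper bounds of \cite{goldberg,li} use other comparisons and depend on higher moments. We use one comparison for both directions, and only first moments. The last step, from a convex bound to a log-concave tail at the cost of a factor $e$, is a known device of Pinelis and Bentkus \cite{pinelis,bentkus}.

Gamarnik \cite{gamarnik} and Gamarnik and Katz \cite{katz} prove that stability is undecidable for certain queueing systems, by making the system execute a counter machine. We also reduce from counter machines, but their method is not available here. A task never influences a higher priority task, so there is no feedback, and more work never makes a backlog smaller. For ordinary feed-forward networks, mean loads below capacity suffice for stability \cite{dai}. Our system checks a randomly guessed computation, and a conservation identity then makes the outcome decide the stability of one task.

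\section{Model}\label{sec:model}

Time is divided into unit slots. A system $\Gamma$ consists of tasks $\tau_1,\dots,\tau_n$, listed from the highest priority to the lowest, which share $m$ identical cores. A task is \textit{ready} when it has unfinished work. In each slot the $m$ ready tasks of highest priority, or all of them if there are fewer, execute one unit of work each. The jobs of a task are executed one at a time, in order of release. Late jobs are kept, as in the backlog process of \cite{zagalo}. Discarding is treated in Section~\ref{sec:tda}.

\subsection{Probabilistic real-time tasks}

The execution times of $\tau_k$ are distributed as $C_k$ and its inter-arrival times as $T_k$. They are positive integers with finite means, and all these variables, over all jobs and tasks, are independent. The first job is released at an integer offset $O_k\geq0$ such that $\Pr(T_k>O_k)>0$. We write
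$$u_k=\frac{\E[C_k]}{\E[T_k]},\qquad \Ubar_k=\sum_{i\leq k}u_i,\qquad \Ubar=\Ubar_n,$$
and we assume throughout that $u_k<1$ for all $k$.

\begin{definition}
The \textit{span} of $\tau_k$ is the greatest common divisor of the possible values of $T_k$. The system is \textit{desynchronized} if the spans are pairwise coprime.
\end{definition}

For instance, a system is desynchronized if each $T_k$ can take two consecutive values, or if the tasks are periodic with pairwise coprime periods.

\subsection{Elements of probability}\label{sec:proba}

Let $A_k(t)$ be the work released by $\tau_k$ at the start of slot $t$. Let $Z_k(t)$ be the time from $t$ to the first release of $\tau_k$ at or after $t$. Then $Z_k$ is an irreducible Markov chain, its period is the span of $\tau_k$, and its stationary law gives mass $\Pr(T_k>j)/\E[T_k]$ to $j$.

The product of these laws is stationary for $Z=(Z_1,\dots,Z_n)$ and charges every state. Hence the class of the state $O=(O_1,\dots,O_n)$ is closed and positive recurrent. We work with the stationary version of $Z$ on this class, indexed by $t\in\mathbb Z$, and with independent execution times. It has three properties.

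\begin{enumerate}
\item The process $(A_1(t),\dots,A_n(t))_{t\in\mathbb Z}$ is stationary and ergodic, and $\E[A_k(0)]=u_k$.
\item The original releases are recovered, for $t\geq0$, by conditioning on the event $Z(0)=O$, which has positive probability.
\item If $\Gamma$ is desynchronized, the processes $A_1,\dots,A_n$ are independent.
\end{enumerate}

For the last property, note that $Z_k$ can go from one given state to another in any large number of steps lying in a suitable residue class modulo its span. By the Chinese remainder theorem $Z$ is irreducible, so its stationary law is the product law.

Besides the ergodic theorem, we use the maximal ergodic inequality: for a stationary non-negative sequence $Y$ and $\delta>0$,
\begin{equation}\label{eq:maximal}
\Pr\Big(\sup_{r\geq1}\frac1r\sum_{t=-r}^{-1}Y(t)>\delta\Big)\leq\frac{\E[Y(0)]}{\delta}.
\end{equation}
We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $\Phi$ is the standard normal distribution function.

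\subsection{Backlog stochastic process}

Let $\beta_k(t)$ be the unfinished work of $\tau_k$ alone, just before the releases of slot $t$. Let $M_k(t)$ be the number of cores used by $\tau_1,\dots,\tau_k$ in that slot, with $M_0=0$. Then
\begin{align}
M_k(t)&=\min\Big(m,\sum_{i\leq k}\ind{\beta_i(t)+A_i(t)>0}\Big),\label{eq:M}\\
\beta_k(t+1)&=\big(\beta_k(t)+A_k(t)-\ind{M_{k-1}(t)<m}\big)^+.\label{eq:beta}
\end{align}
We say that $\tau_k$ is \textit{blocked} in slot $t$ if $M_{k-1}(t)=m$, whether or not it is ready.

\begin{definition}
Start the system empty, with its given offsets. The task $\tau_k$ is \textit{stable} if its backlog is tight, that is, if $\sup_{t\geq0}\Pr(\beta_k(t)>x)\to0$ as $x\to\infty$. The system is stable if all its tasks are.
\end{definition}

\begin{example}[Locked releases]\label{ex:locked}
Take $m+1$ tasks with offset $0$, period $2h$ and execution time $h+1$, where $h\geq2$. The first $m$ tasks run together and leave $h-1$ slots per period to the last one, which is therefore unstable. Since $\Ubar\to(m+1)/2$ as $h\to\infty$, no utilization bound valid for all systems can exceed $(m+1)/2$.
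\end{example}

\section{Saturation theory}\label{sec:sat}

We first reduce stability to the saturation probability. We then bound this probability and deduce the utilization bound.

\subsection{The Loynes theorem on several cores}

Let $\beta^s_k(t)$ and $M^s_k(t)$ describe the system that has stationary releases and is started empty at time $-s$. The right-hand sides of \eqref{eq:M} and \eqref{eq:beta} are non-decreasing in the backlogs at time $t$. Hence $\beta_k^s(t)$ and $M_k^s(t)$ are non-decreasing in $s$. Their limits $\tilde\beta_k(t)\in\mathbb N\cup\{\infty\}$ and $\tilde M_k(t)$ are stationary and satisfy \eqref{eq:M} and \eqref{eq:beta}. We call them the \textit{steady state}, and we omit $t$ when $t=0$. The \textit{saturation probability} seen by $\tau_k$ is
$$p_k=\Pr(\tilde M_{k-1}=m).$$

\begin{proposition}\label{prop:loynes}
For every system and every $k$:
\begin{enumerate}
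\item[(i)] $\tilde\beta_k$ is almost surely finite if $\tau_k$ is stable, and almost surely infinite otherwise;
\item[(ii)] $\tau_k$ is stable if $u_k+p_k<1$, and unstable if $u_k+p_k>1$;
\item[(iii)] $\E[\tilde M_k]\leq\Ubar_k$, with equality if $\tau_1,\dots,\tau_k$ are stable.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:beta}, the event $\tilde\beta_k(t)=\infty$ does not depend on $t$, so it has probability $0$ or $1$. Since $\beta_k^0(t)$ has the law of $\beta^t_k(0)$, it is tight in the first case and tends to infinity in probability in the second. Both properties survive conditioning on $Z(0)=O$. This proves (i).

Unrolling \eqref{eq:beta} and using $M^s_{k-1}\leq\tilde M_{k-1}$ gives
\begin{equation}\label{eq:sup}
\tilde\beta_k(t)\leq\sup_{t'\leq t}\sum_{r=t'}^{t-1}\big(A_k(r)-\ind{\tilde M_{k-1}(r)<m}\big).
\end{equation}
If $u_k+p_k<1$, this is finite by the ergodic theorem.

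Let $\rho_k=\E[\tilde M_k-\tilde M_{k-1}]$ be the steady-state probability that $\tau_k$ runs. In the system started empty at time $0$, the probability that $\tau_k$ runs in slot $t$ tends to $\rho_k$. The work it executes in $t$ slots is at most the work it releases, whose mean is $u_kt$. Thus $\rho_k\leq u_k$.

If $\tau_k$ is stable, then $(\tilde\beta_k(t)-\tilde\beta_k(0))/t$ tends to $0$ in probability by stationarity, and to $u_k-\rho_k$ by the ergodic theorem. Hence $u_k=\rho_k\leq1-p_k$, which completes (ii). Summing the $\rho_i$ over $i\leq k$ gives (iii).
\end{proof}

\subsection{The saturation probability}

Give each task a core of its own, with the same releases. Let $\chi_i$ be the indicator that $\tau_i$ runs in slot $0$ in the steady state of this \textit{dedicated} system, and let
$$X_k=\sum_{i<k}\chi_i .$$
Proposition~\ref{prop:loynes}, applied to $\tau_i$ alone, gives $\E[\chi_i]=u_i$. Each $\chi_i$ is a function of the process $A_i$. So in a desynchronized system, $X_k$ is a sum of independent Bernoulli variables with parameters $u_1,\dots,u_{k-1}$.

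Sharing cores can create saturated slots in which $X_k<m$. Such a slot executes $m-X_k$ more units of work than the dedicated system, and this work must have been postponed in slots where $X_k>m$. The next lemma expresses this balance.

\begin{lemma}\label{lem:key}
For every system, every $k$ and every real $x<m$,
\begin{equation}\label{eq:key}
\Pr(X_k\geq m)\leq p_k\leq\frac{\E[(X_k-x)^+]}{m-x}.
\end{equation}
\end{lemma}

\begin{proof}
The dedicated backlog obeys \eqref{eq:beta} with the indicator replaced by $1$, so it is at most the true backlog. A task with $\chi_i=1$ is therefore ready in the true steady state, and
$$\tilde M_{k-1}\geq\min(m,X_k).$$
This gives the lower bound. It also gives
\begin{equation}\label{eq:pointwise}
(m-x)\ind{\tilde M_{k-1}=m}\leq(X_k-x)^++\tilde M_{k-1}-X_k .
\end{equation}
Indeed, if $\tilde M_{k-1}=m$, the right-hand side is at least $m-x$. If $\tilde M_{k-1}<m$, then $\tilde M_{k-1}\geq X_k$ and the right-hand side is non-negative. Now take expectations and use $\E[\tilde M_{k-1}]\leq\Ubar_{k-1}=\E[X_k]$.
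\end{proof}

\begin{theorem}\label{thm:sat}
Let $\Gamma$ be desynchronized, with any priority order. Then for every $k$,
\begin{equation}\label{eq:e}
\Pr(X_k\geq m)\leq p_k\leq e\,\Pr(X_k\geq m).
\end{equation}
Moreover, if $d=m-\Ubar_{k-1}>0$ and $V=\sum_{i<k}u_i(1-u_i)$, then
\begin{equation}\label{eq:closed}
p_k\leq\frac{V}{V+d^2}\qquad\text{and}\qquad p_k\leq\exp\Big(-\frac{d^2}{2m}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Each upper bound comes from a choice of $x$ in \eqref{eq:key}. Let $G(j)=\Pr(X_k\geq j)$ for $j\in\mathbb Z$. If $k\leq m$, then $p_k=0$ and there is nothing to prove. So let $k>m$. Then $X_k$ takes each value $0,\dots,m$ with positive probability, and $r=G(m)/G(m-1)$ lies in $(0,1)$.

Convolution preserves log-concavity of sequences, so the law of $X_k$ and its tail $G$ are log-concave. Hence $G(j)\leq G(m)r^{j-m}$ for all $j\in\mathbb Z$. For an integer $h\geq1$ and $x=m-h$, we obtain
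$$p_k\leq\frac1h\sum_{j>m-h}G(j)\leq\frac{G(m)}{h(1-r)r^{h-1}} .$$
Take $h=\lfloor1/(1-r)\rfloor$, so that $1/(h+1)<1-r\leq1/h$. The function $y\mapsto hy(1-y)^{h-1}$ increases on $[0,1/h]$. The denominator is therefore at least $(h/(h+1))^h>1/e$, which proves \eqref{eq:e}.

Write $\mu=\Ubar_{k-1}$. The variance of $X_k$ is $V$, and $y^+=(y+|y|)/2$, so
$$\E[(X_k-x)^+]\leq\tfrac12\Big(\mu-x+\sqrt{V+(\mu-x)^2}\Big).$$
For $x=\mu+(d^2-V)/(2d)$, the right-hand side equals $V/(2d)$, while $m-x=(V+d^2)/(2d)$. This is the first bound in \eqref{eq:closed}.

Finally, let $\theta=\ln(m/\mu)$ and $x=m-1/\theta$. From $y^+\leq e^{y-1}$ we get
\begin{align*}
p_k\leq\E\big[e^{\theta(X_k-m)}\big]&\leq\exp\big(\mu(e^\theta-1)-\theta m\big)\\
&=\exp\big(d+m\ln(1-d/m)\big).
\end{align*}
The inequality $\ln(1-y)\leq-y-y^2/2$ gives the second bound.
\end{proof}

\begin{remark}
In a desynchronized system, one may change the distributions, the time scales and the relative priorities of $\tau_1,\dots,\tau_{k-1}$. As long as the mean utilizations are kept and the system stays desynchronized, $p_k$ changes by a factor of at most $e$. All the tails in \eqref{eq:e} can be computed in $O(nm)$ arithmetic operations, whatever the hyper-period.
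\end{remark}

\subsection{The mean utilization bound}

\begin{theorem}\label{thm:util}
Let $\Gamma$ be desynchronized, with priorities such that $u_1\geq\dots\geq u_n$. If
$$\Ubar<m+1-\sqrt m,$$
then $\Gamma$ is stable. Conversely, for all large $m$ there are desynchronized systems with $\Ubar\leq m-0.4\sqrt m$ that are unstable under every priority order.
\end{theorem}

\begin{proof}
Fix $k$ and write $u=u_k$. By Proposition~\ref{prop:loynes}, it suffices to show that $p_k<1-u$. For $m=1$, Lemma~\ref{lem:key} with $x=0$ gives $p_k\leq\Ubar_{k-1}<1-u$.

Let $m\geq2$ and $c=\sqrt m-1>0.4$. With the notation of Theorem~\ref{thm:sat}, we have $d>c+u$, and the priority order gives $V\leq(1-u)(m-d)$. By \eqref{eq:closed} it suffices that $uV<(1-u)d^2$, and hence that $d^2+ud-um>0$. Now
\begin{align*}
d^2+ud-um&>(c+u)^2+u(c+u)-u(c+1)^2\\
&=2u^2-(c^2-c+1)u+c^2 .
\end{align*}
If $c\geq1$, this equals $2u^2+(c-1)u+c^2(1-u)>0$. If $c<1$, it is at least $2u^2-u+c^2\geq c^2-1/8>0$.

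For the converse, take any desynchronized system of $n=\lfloor\frac87(m-0.4\sqrt m)\rfloor$ tasks, each of mean utilization $7/8$. Under every priority order, $X_n$ is binomial with mean $m-0.4\sqrt m+O(1)$ and variance $(1+o(1))m/8$. By the central limit theorem,
$$\Pr(X_n\geq m)\to1-\Phi(0.4\sqrt8)>0.127>1/8 .$$
For large $m$, Lemma~\ref{lem:key} gives $u_n+p_n>1$, so $\tau_n$ is unstable.
\end{proof}

\begin{example}[Unlocked releases]
In Example~\ref{ex:locked}, let each inter-arrival time be $2h$ or $2h+1$, both with positive probability. The system is now desynchronized. For $m\geq2$ we have $(m+1)/2<m+1-\sqrt m$, so it is stable when $h$ is large.
\end{example}

\section{Time demand analysis}\label{sec:tda}

As in \cite{zagalo}, the deadline of a job is the next release of its task. We consider two policies: late jobs are either kept or \textit{discarded} at their deadline.

With discarding, $\beta_i(t)+A_i(t)$ is replaced by $A_i(t)$ in \eqref{eq:M} and \eqref{eq:beta} whenever $A_i(t)>0$. The recursion remains monotone, so the same backward limit defines a steady state. By induction on time, its backlogs are at most those obtained without discarding. In particular, discarding creates no new blocked slot. The symbol $p_k$ always refers to the system without discarding.

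\begin{definition}
The \textit{steady-state failure rate} of $\tau_k$ is the probability, in the steady state and given that $\tau_k$ releases a job at time $0$, that this job misses its deadline.
\end{definition}

This rate describes a typical job. It is a weaker guarantee than the worst case over all jobs considered in \cite{zagalo}. We say that $\tau_k$ has \textit{slack} $\delta\in(0,1)$ if its largest execution time is at most $1-\delta$ times its smallest inter-arrival time.

\begin{theorem}\label{thm:fail}
Let $\Gamma$ be desynchronized, with any priority order. If $\tau_k$ has slack $\delta$, its steady-state failure rate is at most $p_k/\delta$ with discarding, and at most $2p_k/\delta$ without. In particular, if all tasks have slack $\delta$, $\alpha\in(0,1)$ and
\begin{equation}\label{eq:margin}
\Ubar\leq m-\sqrt{2m\ln\frac{2}{\alpha\delta}},
\end{equation}
then all steady-state failure rates are at most $\alpha$ under both policies.
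\end{theorem}

\begin{proof}
The process $\tilde M_{k-1}$ is independent of $A_k$. We may therefore condition on $A_k$, with a release at $0$ and the next one at $T$. Each slot is still blocked with probability $p_k$.

With discarding, a failure means that fewer than $(1-\delta)T$ slots of $[0,T)$ are unblocked. Then more than $\delta T$ slots are blocked. By the Markov inequality, this has probability at most $p_k/\delta$.

Without discarding, a failure means that $\tilde\beta_k(T)>0$. By \eqref{eq:sup}, the work released by $\tau_k$ in some interval $[t',T)$ exceeds the number of unblocked slots in it. We may move $t'$ forward to a release, so $t'\leq0$. This work is at most $(1-\delta)(T-t')$, and more than a fraction $\delta$ of the interval is blocked. The same then holds for $[t',0)$ or for $[0,T)$. By \eqref{eq:maximal} and the Markov inequality, each case has probability at most $p_k/\delta$.

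Under \eqref{eq:margin}, the second bound in \eqref{eq:closed} gives $p_k\leq\alpha\delta/2$ for all $k$.
\end{proof}

\begin{proposition}\label{prop:tight}
Let $z>0$. There are desynchronized systems with slack $1/2$ and $\Ubar\leq m-z\sqrt m$ in which the last task has steady-state failure rate at least $1-\Phi(z)-o(1)$ as $m\to\infty$, under both policies.
\end{proposition}

\begin{proof}
The last task has execution time $1$ and period $2$. Above it, place as many tasks as the bound on $\Ubar$ allows, each with execution time $m$ and inter-arrival time uniform on $\{m^2,m^2+1\}$. Such a task is ready in both slots $0$ and $1$ if it has a release in $[-(m-2),0]$, which has probability $(m-1)/(m^2+1/2)$. The number of tasks with such a release is binomial, with mean $m-z\sqrt m+O(1)$ and variance $(1+o(1))m$. When it is at least $m$, a job of the last task released at $0$ fails. The central limit theorem concludes the proof.
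\end{proof}

A guarantee valid for all priority orders thus needs a margin of at least $(\Phi^{-1}(1-\alpha)-o(1))\sqrt m$. For fixed $\delta\leq1/2$, the coefficient of $\sqrt m$ in \eqref{eq:margin} is therefore asymptotically optimal as $\alpha\to0$.

\section{Undecidability for periodic workloads}\label{sec:undec}

We now drop desynchronization and consider the task model of D\'iaz and Kim \cite{diaz,kim}. A \textit{periodic system} has deterministic periods and offsets, and its execution times take finitely many values with rational probabilities. Late jobs are kept.

\begin{theorem}\label{thm:undec}
Fix $m\geq10$. No algorithm decides whether a periodic system is stable on $m$ cores under a given priority order. This remains true when all tasks have the same period, only two tasks have random execution times, and all tasks except the last are known to be stable.
\end{theorem}

The proof has three steps. We show that the scheduler can simulate a network of ten queues. Nine queues are used to produce an event that has positive probability exactly when a given counter machine halts. The tenth is given a drift equal to minus this probability.

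\subsection{Networks of batch queues}

\begin{definition}
A \textit{network} has nodes $1,\dots,10$ and evolves in rounds $t\geq0$. Node $j$ has an integer capacity $b_j\geq1$ and external inputs $\xi_j(t)\in\mathbb N$. These inputs are all independent, and their law depends only on $j$, has finite support and rational probabilities, and satisfies $\E[\xi_j]<b_j$. For $i<j$, a non-decreasing function $f_{ij}:\{0,\dots,b_i\}\to\mathbb N$ with $f_{ij}(0)=0$ is given. The input, output and queue of node $j$ are
\begin{align*}
x_j(t)&=\xi_j(t)+\sum_{i<j}f_{ij}\big(y_i(t-\ind{j=2})\big),\\
y_j(t)&=\min\big(b_j,\;q_j(t-1)+x_j(t)\big),\\
q_j(t)&=q_j(t-1)+x_j(t)-y_j(t),
\end{align*}
with $q_j(-1)=y_j(-1)=0$.
\end{definition}

Thus node $2$ reads the previous output of node $1$, and all other nodes read current outputs.

\begin{lemma}\label{lem:sim}
Let $m\geq10$. From a network one can compute a periodic system with a common period, made of main tasks $\sigma_1,\dots,\sigma_{10}$ and of stable deterministic tasks, with the following properties. The task $\sigma_{10}$ has the lowest priority. The task $\sigma_j$ is stable if and only if $(q_j(t))_{t\geq0}$ is tight, and its execution time is deterministic if $\xi_j$ is.
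\end{lemma}

\begin{proof}
\textit{Slots.} Define positive integers $w_{10}=1,w_9,\dots,w_1$ by $w_i=1+\sum_{j>i}w_jf_{ij}(b_i)$. The \textit{block} $B_i$ consists of $b_i$ consecutive groups of $w_i$ slots. For each $j>i$, we \textit{assign} to $j$ exactly $w_j(f_{ij}(y)-f_{ij}(y-1))$ slots of the $y$-th group. The choice of $w_i$ lets us do this without assigning a slot twice. Among the first $w_iy$ slots of $B_i$, exactly $w_jf_{ij}(y)$ are then assigned to $j$.

A \textit{frame} is the sequence $B_2,B_1,B_3,B_4,\dots,B_{10}$, with one unassigned slot before each block and one at the end. Its length $\bar T$ is the common period. Frames are numbered $-1,0,1,\dots$ from the start of the system, and $B_j(t)$ is the copy of $B_j$ in frame $t$. For $t\geq0$, \textit{window} $t$ of $\sigma_j$ is the interval of $\bar T$ slots that ends with $B_j(t)$. For $i<j$, it contains $B_i(t-\ind{j=2})$.

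\textit{Tasks.} Let $c_j\geq1$ be the number of slots of a frame that lie outside $B_j$ and are either unassigned or assigned to a node $l\geq j$. The task $\sigma_j$ releases a job at the start of each window $t$, with execution time $c_j+w_j\xi_j(t)$. Its mean utilization is below one, since $\bar T\geq c_j+w_jb_j$. The main tasks have priorities in the order of their indices.

For each slot of the frame assigned to $j$, we add $m-j+1$ \textit{fillers}. These are tasks of execution time $1$, released in that slot of every frame, with priorities between those of $\sigma_{j-1}$ and $\sigma_j$. Only $j-1$ main tasks are above them. By induction on time, every filler runs in the slot of its release.

\textit{Schedule.} Call the first $w_iy_i(t)$ slots of $B_i(t)$ \textit{occupied}. We claim that:
\begin{enumerate}
\item[(a)] $\sigma_j$ is ready in all slots of window $t$ outside $B_j(t)$;
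\item[(b)] in $B_j(t)$ it is ready exactly in the occupied slots;
\item[(c)] its backlog at the end of window $t$ is $w_jq_j(t)$.
\end{enumerate}
We argue by induction on slots. Readiness in a slot determines who is blocked in it, and depends only on who was blocked earlier.

In an unassigned slot there is no filler, so no main task is blocked, as $m\geq10$. Consider a slot of $B_i$ assigned to $j$, in a frame $t\geq0$. The tasks $\sigma_1,\dots,\sigma_{j-1}$ are not blocked. By (a), the $j-2$ of them other than $\sigma_i$ are ready. By (b), the number of ready tasks above $\sigma_j$, fillers included, is $m$ if the slot is occupied and $m-1$ otherwise. Thus $\sigma_j$ is blocked exactly when the slot is occupied. Since $\sigma_j$ is ready, all later main tasks are blocked in both cases.

In frame $-1$ no slot is occupied, and the same rules hold for the main tasks that have already been released. Indeed, in a slot assigned to $j$ these tasks have indices below $j$. The one exception is $\sigma_2$ in the slots of $B_1(-1)$ assigned to $2$, where only $m-1$ fillers are ready above it.

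It follows that in window $t$, before $B_j(t)$, the task $\sigma_j$ is unblocked in exactly
$$c_j-w_j\big(x_j(t)-\xi_j(t)\big)\leq c_j$$
slots, the last of which immediately precedes $B_j(t)$. It starts the window with $w_jq_j(t-1)+c_j+w_j\xi_j(t)\geq c_j$ units of work. So it stays ready until $B_j(t)$, which it reaches with $w_j(q_j(t-1)+x_j(t))$ units. It is never blocked in $B_j(t)$, whose slots are assigned only to later nodes. This proves (a), (b) and (c).

Execution times are bounded, so (c) gives the statement on stability.
\end{proof}

A network is monotone, and the proof of Proposition~\ref{prop:loynes} applies to it node by node. Its steady state is the increasing limit obtained by starting empty earlier and earlier. If $\E[x_j]<b_j$ in the steady state, then the steady-state queue of node $j$ is finite, $(q_j(t))_{t\geq0}$ is tight, and $\E[y_j]=\E[x_j]$.

We use nodes in two ways. Call an expression \textit{admissible} if it is an integer constant plus a sum of non-decreasing integer functions of outputs of earlier nodes.

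\begin{itemize}
\item A node whose capacity exceeds all its possible inputs has no queue. It can output any admissible expression, up to a known additive constant.
\item Any admissible expression $\Delta_j$ can be written as $x_j-b_j$ with a constant $\xi_j$. Writing $I_j=b_j-y_j$ for the unused capacity, we then have
\begin{align*}
q_j(t)&=(q_j(t-1)+\Delta_j(t))^+,\\
I_j(t)&=(q_j(t-1)+\Delta_j(t))^-.
\end{align*}
The requirement $\xi_j<b_j$ holds as soon as $\Delta_j$ can be negative. Non-increasing integer functions of $I_j$ are admissible for later nodes.
\end{itemize}

\subsection{Detecting a halting computation}

A two-counter machine has states $1,\dots,S$, one of which is the halting state, and finitely many transitions. A transition $v$ leads from a state $\mathrm{from}(v)$ to a state $\mathrm{to}(v)$. It applies to each counter $c\in\{1,2\}$ an operation
$$(\gamma_c(v),\iota_c(v))\in\{(1,0),(0,0),(-1,0),(-1,1)\}.$$
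The operation $(\gamma,\iota)$ is \textit{enabled} on the value $q$ if $(q+\gamma)^-=\iota$, and it produces $(q+\gamma)^+$. The four operations are an increment, no change, the decrement of a positive counter, and a test for zero. It is undecidable whether the halting state is reached from the initial state $S$ with both counters at zero \cite{minsky}.

Add a state $0$ and two transitions. The transition \textsc{start} leads from $0$ to $S$ and tests both counters for zero. The transition \textsc{stop} leads from the halting state to $0$ and changes nothing. Number the transitions $0,\dots,L$ so that $\mathrm{to}(\cdot)$ is non-decreasing, with $\textsc{stop}=0$ and $\textsc{start}=L$.

\textit{Nodes 1 to 3: guesses.} Nodes $1$ and $3$ have capacity $L$ and output their external inputs, which we denote by $v(t)$ and $v'(t)$. Each equals $0$ with probability $9/10$, and is otherwise uniform on $\{1,\dots,L\}$. These are the only random inputs. Node $2$ has capacity $L$ and outputs $v(t-1)$, where $v(-1)=0$. A round is \textit{blank} if $v=v'=0$.

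The value $v$ is a guessed transition. The value $v'$ is a guess of $L-v$, which lets us use non-monotone functions of $v$.

\textit{Nodes 4 and 5: counters.} For $c=1,2$, let
$$\Delta_{3+c}=\gamma_c(v)+2(v+v'-L).$$
This is admissible because $\gamma_c(v)+2v$ is non-decreasing. Note that $0\leq I_{3+c}\leq2L+1$.

\textit{Node 6: the check.} Define the discrepancies
\begin{align*}
\varepsilon_0&=\iota_1(v)-I_4,\qquad \varepsilon_1=\iota_2(v)-I_5,\\
\varepsilon_2&=\mathrm{to}(v(t-1))-\mathrm{from}(v(t)),\\
\varepsilon_3&=v+v'-L .
\end{align*}
With $K=2L+S+2$, node $6$ outputs, up to a constant,
$$z=\varepsilon_0+K\varepsilon_1+K^2\varepsilon_2+K^3\varepsilon_3 .$$
When $v(t)$ grows by one and the other outputs are fixed, $z$ grows by at least $K^3-(K-1)(1+K+K^2)=1$. It is non-decreasing in the other outputs, so it is admissible. Since $|\varepsilon_i|\leq K-1$, the sign of $z$ is that of its last non-zero discrepancy. Hence $z=0$ exactly when all four vanish, and $z<0$ in a blank round.

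\textit{Nodes 7 to 9: memory.} Errors of opposite signs could cancel in one queue, so we use two. Let
\begin{align*}
\Delta_7&=\ind{v=L}-2\cdot\ind{v=0}-3\cdot\ind{z<0},\\
\Delta_8&=\ind{v=L}+2\cdot\ind{z>0}-2\cdot\ind{I_7\geq1},\\
y_9&=\ind{I_7\leq1}+2\cdot\ind{I_8=0}.
\end{align*}
All three expressions are admissible. Let $H_t$ be the event $y_9(t)=1$, that is, $I_7(t)\leq1$ and $I_8(t)\geq1$.

\begin{lemma}\label{lem:detect}
Nodes $1$ to $9$ have finite steady-state queues. If the machine does not halt, $H_t$ never occurs. If it halts, $H_t$ has positive probability in the steady state.
\end{lemma}

\begin{proof}
\textit{Drifts.} Only nodes $4$, $5$, $7$ and $8$ can have a queue. We have $\E[\Delta_{3+c}]\leq0.1+0.4L-2L<0$. A round is blank with probability at least $0.8$, so
$$\E[\Delta_7]\leq0.1-1.8-2.4=-4.1 .$$
Hence $\E[I_7]=-\E[\Delta_7]\geq4.1$. As $I_7\leq5$, we get $\Pr(I_7\geq1)\geq0.8$, and so $\E[\Delta_8]\leq0.1+0.4-1.6<0$.

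\textit{The event $H_t$ implies halting.} Suppose that $H_t$ occurs in the network started empty. Since $I_8(t)\geq1$, we have $\Delta_8(t)<0$. This forces $I_7(t)\geq1$, and hence $I_7(t)=1$. Let $t'<t$ be the last earlier round with $I_7(t')\geq1$, or $t'=-1$ if there is none. Then $q_7(t')=0$.

Among the rounds of $(t',t]$, let $N_L$, $N_0$, $N_+$ and $N_-$ count those with $v=L$, $v=0$, $z>0$ and $z<0$ respectively. We have $I_7=0$ strictly between $t'$ and $t$. Summing $\Delta_8$ and $\Delta_7$ over $(t',t]$ gives
\begin{align*}
N_L+2N_+-2&\leq q_8(t-1)+\Delta_8(t)\leq-1,\\
N_L-2N_0-3N_-&=q_7(t-1)+\Delta_7(t)=-1 .
\end{align*}
The first line gives $N_+=0$ and $N_L\leq1$. The second then forces $N_L=N_0=1$ and $N_-=0$.

So $z=0$ throughout $(t',t]$. Since $\Delta_7(t)<0$, the guess in round $t$ is \textsc{stop}, and an earlier round $t_0>t'$ guesses \textsc{start}. In each round of $[t_0,t]$, the equality $\varepsilon_3=0$ means that nodes $4$ and $5$ are updated by the guessed operations. The equalities $\varepsilon_0=\varepsilon_1=0$ mean that these operations are enabled, so in particular both counters are zero after \textsc{start}. The equality $\varepsilon_2=0$ means that consecutive transitions agree on the state. Thus $v(t_0),\dots,v(t)$ is a halting computation.

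Steady-state outputs are limits of integer outputs of networks started empty, so the conclusion also holds in the steady state.

\textit{Halting gives $H_t$ positive probability.} In a blank round, $\Delta_4$ and $\Delta_5$ are negative and $\Delta_7=-5$. Once $q_7=0$, further blank rounds have $\Delta_8=-2$. So finitely many blank rounds empty all queues, from any finite state.

After these rounds, suppose that $v$ follows a halting computation from \textsc{start} to \textsc{stop}, with $v'=L-v$. Then $z=0$ throughout. This includes the first round, because $\mathrm{to}(0)=0=\mathrm{from}(L)$. The queues $q_7$ and $q_8$ become $1$ at \textsc{start} and keep this value until \textsc{stop}, where $I_7=I_8=1$. Future guesses are independent of the current steady state, and every finite sequence of guesses has positive probability. Hence $\Pr(H_t)>0$ for some $t$, and by stationarity for all $t$.
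\end{proof}

\subsection{Balancing the last node}

Let $\eta$ be the steady-state probability of $H_t$. We want node $10$ to have drift exactly $-\eta$. There are two obstacles: the function $-\ind{y_9=1}$ is not monotone, and we do not know the laws of the outputs. We remove both by adding multiples of the flow conservation equations of the first nine nodes.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Choose positive integers $\lambda_9,\lambda_8,\dots,\lambda_1$, in this order, so that each $\lambda_i\E[\xi_i]$ is an integer and each function
\begin{equation}\label{eq:g}
g_i(y)=\lambda_iy-\sum_{i<j\leq9}\lambda_jf_{ij}(y)-\ind{i=9,\,y=1}
\end{equation}
is non-decreasing on $\{0,\dots,b_i\}$. Any large enough multiple of the denominator of $\E[\xi_i]$ will do, and one can be computed. Complete the network with
$$f_{i,10}=g_i,\qquad \xi_{10}=0,\qquad b_{10}=\sum_{j\leq9}\lambda_j\E[\xi_j].$$
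Regrouping the terms gives
\begin{equation}\label{eq:x10}
x_{10}(t)=\sum_{j\leq9}\lambda_j\Big(y_j(t)-\sum_{i<j}f_{ij}(y_i(t))\Big)-\mathbf 1_{H_t}.
\end{equation}
In the steady state $\E[y_j]=\E[x_j]$ for $j\leq9$, so the $j$-th bracket has mean $\E[\xi_j]$. Therefore
$$\E[x_{10}]=b_{10}-\eta .$$
If the machine halts, then $\eta>0$ by Lemma~\ref{lem:detect}, and $q_{10}$ is tight.

If it does not halt, $H_t$ never occurs. Summing \eqref{eq:x10} over the rounds $0,\dots,t$ of the network started empty gives
\begin{align*}
q_{10}(t)\geq{}&\sum_{r=0}^{t}\big(x_{10}(r)-b_{10}\big)\\
={}&\sum_{r=0}^{t}\sum_{j\leq9}\lambda_j\big(\xi_j(r)-\E[\xi_j]\big)\\
&-\sum_{j\leq9}\lambda_jq_j(t)-\lambda_2v(t),
\end{align*}
where the last term comes from the delay of node $2$. The double sum is a centered random walk with positive variance, and the remaining terms are tight. By the central limit theorem, $\liminf_t\Pr(q_{10}(t)>x)\geq1/2$ for every $x$. So $q_{10}$ is not tight.

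Apply Lemma~\ref{lem:sim}. The resulting system is computed from the machine, and only $\sigma_1$ and $\sigma_3$ are random. All its tasks but the last are stable, and the last one is stable if and only if the machine halts.
\end{proof}

\subsection{Consequences for steady-state analysis}

\begin{corollary}\label{cor:bound}
Fix $m\geq10$. No algorithm terminates on all periodic systems and returns, whenever the system is stable, either of the following:
\begin{enumerate}
\item[(i)] an integer $x$ such that $\Pr(\tilde\beta_n>x)\leq1/2$;
\item[(ii)] a time $s$ such that the laws of $\beta^s_n(0)$ and $\tilde\beta_n$ are within total variation distance $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Run an algorithm for (i) on the system built from a machine. The numbers $\Pr(\beta_n^s(0)>x)$ are computable rationals. They are all at most $1/2$ if the system is stable, and they tend to $1$ otherwise, by Proposition~\ref{prop:loynes}. Searching for one that exceeds $1/2$, while also running the machine, would decide halting. An algorithm for (ii) gives one for (i), since $\beta^s_n(0)$ is at most $s$ times the largest execution time.
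\end{proof}

\begin{corollary}
Fix $m\geq10$. Given a stable periodic system, a relative deadline $D$ smaller than the period of its last task, and a rational $\alpha$, it is undecidable whether the steady-state probability that a job of this task has response time above $D$ is at most $\alpha$.
\end{corollary}

\begin{proof}
Reverse the sign of the indicator in \eqref{eq:g}, choose the $\lambda_i$ accordingly, and let $b=\sum_{j\leq9}\lambda_j\E[\xi_j]$. Then $Y=\sum_ig_i(y_i)$ has steady-state mean $b+\eta$. Let $Q=1+\sum_ig_i(b_i)$. Take $\xi_{10}$ uniform on $\{1,\dots,Q\}$ and $b_{10}=2Q$. Node $10$ now has no queue, so the system of Lemma~\ref{lem:sim} is stable.

Since $w_{10}=1$, the response time of $\sigma_{10}$ is $\bar T-2Q+Y+\xi_{10}$. It exceeds $D=\bar T-Q$ with probability $\E[Y]/Q=(b+\eta)/Q$. This is at most $\alpha=b/Q$ if and only if the machine does not halt.
\end{proof}

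These results concern exact tests. The unstable systems built for Theorem~\ref{thm:undec} have zero drift, and the next proposition shows that such critical systems are unavoidable in any proof.

\begin{proposition}\label{prop:approx}
For a periodic system in which $\tau_1,\dots,\tau_{k-1}$ are stable, $p_k$ can be computed to any prescribed accuracy. There is an algorithm that decides stability for all periodic systems in which $u_k+p_k\neq1$ for every $k$.
\end{proposition}

\begin{proof}
The integers $M^s_{k-1}(0)$ increase to $\tilde M_{k-1}$, whose mean is $\Ubar_{k-1}$. Hence
$$0\leq p_k-\Pr\big(M^s_{k-1}(0)=m\big)\leq\Ubar_{k-1}-\E\big[M^s_{k-1}(0)\big].$$
The probability and the error bound are computable, and the error bound tends to $0$. For $k=1,2,\dots$, increase $s$ until $u_k+p_k$ is separated from $1$, apply Proposition~\ref{prop:loynes}, and stop at the first unstable task.
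\end{proof}

\section{Numerical values}\label{sec:num}

Table~\ref{tab:values} evaluates the closed-form bounds on the total mean utilization. The stability bound of Theorem~\ref{thm:util} exceeds $(m+1)/2$ for all $m\geq2$. The failure rate bound \eqref{eq:margin} is useful only on large platforms. On small ones, Theorem~\ref{thm:fail} should be combined directly with \eqref{eq:key} or \eqref{eq:e}.

\begin{table}[t]
\centering
\caption{Bounds on $\Ubar$. The last two rows are for desynchronized systems, and the last one uses $\alpha=10^{-3}$ and $\delta=1/2$.}
\label{tab:values}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$m$ & $4$ & $16$ & $64$ & $256$ & $1024$\\
\hline\hline
$(m+1)/2$ & $2.5$ & $8.5$ & $32.5$ & $128.5$ & $512.5$\\
\hline
Theorem~\ref{thm:util} & $3$ & $13$ & $57$ & $241$ & $993$\\
\hline
Eq.~\eqref{eq:margin} & -- & -- & $31.4$ & $190.8$ & $893.6$\\
\hline
\end{tabular}
\end{table}

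\section{Future work}\label{sec:future}

\subsection{Sharp constants}

We do not know whether the factor $e$ in Theorem~\ref{thm:sat} is optimal. Theorem~\ref{thm:util} places the coefficient of $\sqrt m$ between $0.4$ and $1$, and its exact value is open.

\subsection{Fewer cores and priority assignment}

The decidability of stability is open for $2\leq m\leq9$, and for desynchronized systems. Our reduction fixes the priority order, so it does not settle whether the existence of a stabilizing order is decidable.

\subsection{Dependent tasks}

The proof of Lemma~\ref{lem:key} uses only that releases are stationary and ergodic. For dependent tasks it gives a stability condition in terms of the law of $X_k$, which could be measured by running the tasks on dedicated cores. The statistical accuracy of such a test remains to be studied.

\section{Conclusion}

For independent desynchronized tasks, the single-core condition $\Ubar<1$ extends to $\Ubar<m+1-\sqrt m$ when priorities follow mean utilizations. A margin of order $\sqrt m$ is necessary, and when jobs have slack, a margin of this order also controls steady-state failure rates. Global fixed priorities can therefore use all but a vanishing fraction of a large platform. The exactness of the single-core theory does not extend to general systems: on ten or more cores, no algorithm decides whether periodic tasks with random execution times are stable under a given priority order.

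\end{document}
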